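# WORST CASE TRACKING ERRORS OF CONSTANT GAIN IDENTIFICATION ALGORITHMS: A THRESHOLD AT ORDER FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The constant gain (LMS) algorithm

$$(*)\qquad X_{n+1}=X_n+a\,(y_n-X_n'\psi_n)\,\psi_n$$

is used to track a slowly varying stable linear system with $k$ autoregressive terms. As $a\to0$, the estimates follow an ordinary differential equation. We ask whether the tracking error of this limit is bounded uniformly over the whole stability region. For white system noise, bounded input coefficients, and a stationary input with rapidly decaying correlations, the answer is yes if and only if $k\le4$. For $k\ge5$ the worst error is of exact order $\sqrt\kappa$, where $\kappa$ bounds the condition number of the regressor covariance.

The same threshold appears at a fixed gain $0<a<2/k$, when there is no input and the data are arbitrary numbers in $[-1,1]$. The worst case growth of $|X_n|$ is then of exact order $n^{1/2}$ for $k\ge5$ and $n^{1/4}$ for $k=3$. For $k=4$ it lies between $n^{1/4}$ and $n^{1/3}$.

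## 1. Introduction

In [1], Kushner and Huang applied $(*)$ to the system

$$y_n+c_1y_{n-1}+\dots+c_ky_{n-k}=b_0u_n+\dots+b_\ell u_{n-\ell}+\mu_n, \tag{1.1}$$

with $\psi_n=(-y_{n-1},\dots,-y_{n-k},u_n,\dots,u_{n-\ell})'$. The parameter $\theta=(c,b)$ has the value $\theta(an)$ at time $n$. They showed that, for small $a$, the estimates fluctuate about the solution of

$$\dot X=-R(\theta(t))\,(X-\theta(t)), \tag{1.2}$$

where $R(\theta)$ is the stationary covariance of $\psi_n$ when the parameter is frozen at $\theta$.

A special feature of (1.2) is that the target $\theta$ also determines the matrix which pulls the estimate towards it. The set of stable $c$ is bounded, but $R(\theta)$ can be arbitrarily ill conditioned near its boundary. This suggests a question. *If the system is stable at every instant, can its motion alone carry the estimate arbitrarily far from all stable systems?*

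The tracking bounds known to us do not decide this. The bounds in [1] assume uniform stability. Those of Guo and Ljung [2], and recent extensions such as [3], depend on excitation and moment constants. Moulines, Priouret and Roueff [4] obtain minimax rates for a normalized algorithm, with the poles confined to a fixed disc of radius less than one. An elementary energy estimate gives an error $O(\sqrt\kappa)$, but $\kappa$ is unbounded on the stability region when $k\ge2$.

Under the assumptions of Section 2, we show that for $k\le4$ there is a bound which depends neither on the stability margin nor on the speed of the path, for every $\ell$ (Theorem 1). For every $k\ge5$ there are periodic paths which hold the estimate at a distance of order $\sqrt\kappa$ (Theorem 2).

We then fix the gain and allow arbitrary bounded data. It is known that LMS can drift under bounded disturbances when excitation is lacking [5]. In a predictor, however, each response becomes part of the next regressor, so the two cannot be chosen separately. Theorem 3 shows that this constraint improves the general bound $O(\sqrt n)$ exactly when $k\le4$. It gives the exact rate for $k=3$ and for $k\ge5$. The exact rate for $k=4$ is not determined.

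Several earlier ideas are used. The splitting of a predictor into symmetric and antisymmetric parts is classical [6], [7]. Perturbed Liapunov functions are a main tool of [1], although our perturbations are geometric. The drift is a geometric phase of the kind studied in [8]. Orbits of projections onto finitely many affine sets are bounded [9], [10]. The paper [11] treats certain infinite families of lines, and is the closest relative of our Lemma 1.

Section 2 lists the assumptions, and Section 3 constructs the Liapunov function. Sections 4 and 5 treat (1.2) for $k\le4$ and $k\ge5$. Section 6 treats the fixed gain problem, and Section 7 contains some remarks.

## 2. Assumptions for Sections 4 and 5

$K$ denotes a positive constant which need not be the same at each occurrence, and $A\lesssim B$ means $A\le KB$. A prime denotes transposition. In Sections 4 and 5, constants may depend on $k,\ell$, the laws of the inputs, and the number $B$ below. They never depend on the path.

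**A1.** The $\mu_n$ are independent and identically distributed, with mean zero and variance $\sigma^2>0$. They are independent of $\{u_n\}$.

**A2.** $\{u_n\}$ is stationary, with mean zero, $Eu_0^2>0$, and $\sum_m(1+|m|)^3|Eu_0u_m|<\infty$.

**A3.** $\theta(\cdot)$ is continuous, with values in
$$S=\{(c,b):\ 1+c_1z+\dots+c_kz^k\ne0\text{ for }|z|\le1,\ \ |b|\le B\}.$$

*Remarks on the assumptions.* The set $S$ is bounded, and $R(\cdot)$ is continuous and positive definite on it. The next condition is needed only to pass from (1.2) to $(*)$.

**A4.** The inputs $u_n,\mu_n$ are bounded, and $\{u_n\}$ is $\phi$-mixing with $\sum\phi_i^{1/2}<\infty$. The path is uniformly continuous and stays in some compact subset of $S$.

Under (A1)–(A4), Lemma 2 and Theorem 3 of [1] give

$$\lim_{a\to0}E|X_{[t/a]}-X(t)|^2=0\quad\text{for each }t,\qquad X(0)=X_0. \tag{2.1}$$

## 3. The Splitting and the Liapunov Function

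Put $\varphi_n=(y_{n-1},\dots,y_{n-k})'$. For $x\in R^k$ define

$$Z(\omega)=e^{i(k+1)\omega/2},\qquad \hat x(\omega)=Z(\omega)\sum_{j=1}^kx_je^{-ij\omega}.$$

The *symbol* of a filter will mean $Z$ times its transfer function. Thus $y_n+x'\varphi_n$ has symbol $Z+\hat x$.

Write $x=s+q$, where $s$ is even and $q$ is odd under reversal of the coordinates. Let $w=2\cos\omega$. Set $(m_+,m_-)=(\cos\frac\omega2,\sin\frac\omega2)$ for even $k$, and $(m_+,m_-)=(\frac12,\sin\omega)$ for odd $k$. The Chebyshev identities give

$$Z=m_+z_+(w)+im_-z_-(w),\qquad \hat x=m_+s(w)+im_-q(w). \tag{3.1}$$

Here $z_+$ and $z_-$ are real monic polynomials of degrees $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Formula (3.1) identifies $s$ and $q$ with arbitrary real polynomials of degrees less than these. The polynomials inherit the Euclidean inner product. We write $|s|$ for the norm and $s(w)$ for the value. Both spaces have dimension at most two exactly when $k\le4$.

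**Lemma 1.** *Let $z$ be a real monic polynomial of degree one or two. Give the real polynomials of lower degree any inner product. On this space there is a smooth function $W$, with bounded gradient, such that for large $|s|$,*

$$|(z-\nabla W(s))(w)|\lesssim |(z+s)(w)|/|s|,\qquad -2\le w\le2. \tag{3.2}$$

*Proof.* In degree one take $W=0$. In degree two define polynomials $\gamma_c$, for real $c$, by

$$z-\gamma_c=(w-c)(w-c^*),\qquad \frac{dc^*}{dc}=-\frac{\langle w-c^*,w-c\rangle}{\langle w-c,w-c\rangle},\qquad c^*(2)=2.$$

The differential equation is linear, so it has a global solution. It says that $\partial_c\gamma_c$ is orthogonal to $w-c$. Hence every polynomial $p$ of degree at most one satisfies

$$\langle\partial_c\gamma_c,p\rangle=p(c)\,\langle\partial_c\gamma_c,1\rangle. \tag{3.3}$$

Let $s=s_1w+s_0$ be large, with $|s_0|\le6|s_1|$. Then $z+s$ has one root $c$ in $[-7,7]$, which depends smoothly on $s$. Its other root has modulus of order $|s|$. Put
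$$\tilde W(s)=\langle\gamma_c,s\rangle+|\gamma_c|^2/2.$$
Since $(s+\gamma_c)(c)=(s+z)(c)=0$, (3.3) gives $\nabla\tilde W=\gamma_c$. Cancelling the common factor $w-c$ proves (3.2) for $\tilde W$.

Multiply $\tilde W$ by a smooth function of $s_0/s_1$ which equals one on $[-5,5]$ and is supported in $(-6,6)$. Also cut it off for small $|s|$. The gradient stays bounded, because $\tilde W=O(|s|)$. Where $|s_0|\ge5|s_1|$ and $|s|$ is large, we have $|(z+s)(w)|\gtrsim|s|$, so (3.2) holds there too. Q.E.D.

For $k\le4$, let $W_+$ and $W_-$ be the functions obtained from $z_+$ and $z_-$. If $k=1$, then $q=0$ and we put $W_-=0$.

## 4. Uniform Boundedness for $k\le4$

**Theorem 1.** *Assume* (A1)–(A3) *and $k\le4$. There is a $K$, independent of the path, such that every solution of* (1.2) *satisfies*
$$|X(t)|\le K\,(1+e^{-t/K}|X(0)|).$$

*Proof. Part 1.* We need three facts about the frozen system, uniformly on $S$. Let $f$ be the spectral density of $y$ with respect to $d\omega/2\pi$.

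First, $f\ge4^{-k}\sigma^2$, since the autoregressive polynomial has modulus at most $2^k$ on the unit circle.

Second, the impulse response at lag $m$ is $O((1+m)^{k-1})$. By (A2), the covariances $Ey_{n-i}u_{n-j}$ are therefore bounded for $0\le i\le k+1$ and $0\le j\le\ell$.

Third, the ratio of the contributions of $u$ and $\mu$ to $f$ is bounded, since $b$ and the spectral density of $u$ are bounded. Hence there is an $\eta\in(0,1)$ such that

$$|E\xi\zeta|\le(1-\eta)\,(E\xi^2\,E\zeta^2)^{1/2} \tag{4.1}$$

for all finite linear combinations $\xi$ of the $y_j$ and $\zeta$ of the $u_j$.

*Part 2.* Let $\Phi$ be smooth, with derivative in $[0,1]$ equal to zero on $(-\infty,L_0]$ and to one on $[L_0+1,\infty)$. Set
$$V_+(s)=\Phi\big(|s|^2/2+W_+(s)\big),$$
and define $V_-(q)$ in the same way. Note that $s+\nabla W_+=(z_++s)-(z_+-\nabla W_+)$. By Lemma 1, if $L_0$ and then $L$ are chosen large,

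$$(\nabla V_+)(w)\,(z_++s)(w)\ge(1-\eta)\,(z_++s)(w)^2\,I_{\{|s|\ge L\}} \tag{4.2}$$

for all $s$ and $|w|\le2$. The same holds for $V_-$. Also $G=\nabla V_++\nabla V_-$ satisfies $G=x+O(1)$.

*Part 3.* Write $X=(x,\beta)$ and $\zeta=\sum_j\beta_ju_{n-j}$. Put $V=V_++V_-+|\beta|^2/2$. Equation (1.2) reads $\dot X=E(y_n-X'\psi_n)\psi_n$, with the expectation taken in the frozen system. Thus

$$\dot V=-E\,(G'\varphi_n-\zeta)(y_n+x'\varphi_n-\zeta).$$

Let $\xi$ be the output of the real filter with symbol
$$m_+(z_++s)I_{\{|s|\ge L\}}+im_-(z_-+q)I_{\{|q|\ge L\}}.$$
It acts on $y_n,\dots,y_{n-k-1}$, and its coefficients differ from those of $x'\varphi_n$ by $O(1)$. By (3.1) and (4.2),

$$E(G'\varphi_n)(y_n+x'\varphi_n)=\int\big[m_+^2\nabla V_+\,(z_++s)+m_-^2\nabla V_-\,(z_-+q)\big]f\,\frac{d\omega}{2\pi}\ge(1-\eta)E\xi^2.$$

The bounded cross covariances and (4.1) now yield

$$\dot V\le-(1-\eta)E\xi^2+2E\xi\zeta-E\zeta^2+K|\beta|\le-(E\xi^2+E\zeta^2)/K+K|\beta|.$$

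The lower bound on $f$ gives $E\xi^2\ge|x|^2/K-K$, and (A2) gives $E\zeta^2\ge|\beta|^2/K$. Since $V=|X|^2/2+O(1+|X|)$, we obtain $\dot V\le-V/K+K$. Q.E.D.

## 5. The Worst Tracking Error for $k\ge5$

Let $m=k-1$. To a real polynomial $D(z)=\sum_0^mp_jz^j$ with $p_0=1$, associate

$$o=(p_1,\dots,p_m,0)',\qquad \nu=\frac{(p_0,\dots,p_m)'}{|p|},\qquad \alpha=\nu'do=\frac1{|p|}\sum_{j=1}^mp_{j-1}\,dp_j. \tag{5.1}$$

The line $o+\rho\nu$, $\rho$ real, consists of those $x$ for which $D$ divides $1+\sum x_jz^j$. Each such $x$ predicts exactly the signals annihilated by $D$. We will see that a slow motion of $D$ displaces the estimate along this line by about $-\int\alpha$.

**Lemma 2.** *If $k\ge5$, there is a smooth curve $p(\tau)$ of period one such that $A=-\oint\alpha>0$, and every $D$ on the curve has $m$ simple zeros on the unit circle.*

*Proof.* Take
$$D=1+z^m+\xi_1(z+z^{m-1})+\xi_2(z^2+z^{m-2}),$$
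with $\xi$ small. The real function $e^{-im\omega/2}D(e^{i\omega})$ is a small perturbation of $2\cos(m\omega/2)$. This gives the assertion about the zeros.

Put $r_0=|p|^2$ and $r_1=\sum p_{j-1}p_j$. Since $p_j=p_{m-j}$, we have $\alpha=dr_1/(2\sqrt{r_0})$. Also
$$r_0=2+2\xi_1^2+C\xi_2^2,\qquad r_1=2\xi_1+O(|\xi|^2),$$
where $C=4$ for $m=4$ and $C=2$ for $m>4$. Hence $dr_0\wedge dr_1\ne0$ when $\xi_1=0$ and $\xi_2$ is small and nonzero. So $d\alpha\ne0$ there. By Stokes' theorem, a small circle with the appropriate orientation will do. Q.E.D.

**Theorem 2.** *Assume* (A1)–(A3).

(i) *If the condition number of $R(\theta(t))$ is at most $\kappa$ for all $t$, then $|X(t)|\le\max(|X(0)|,K\sqrt\kappa)$.*

(ii) *If $k\ge5$, then for every sufficiently large $\kappa$ there is a smooth periodic path which satisfies the hypothesis of* (i), *and along which every solution has*
$$\liminf_{t\to\infty}|X(t)-\theta(t)|\ge\sqrt\kappa/K.$$

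*Proof.* Assertion (i) is the standard estimate
$$\frac{d|X|^2}{dt}\le\theta'R\theta-X'RX\le\lambda_{\min}(R)\,(\kappa|\theta|^2-|X|^2).$$

*Part 1.* To prove (ii), let $e^{i\omega_j(\tau)}$ be the zeros in Lemma 2. For small $\eta>0$, consider the covariance sequence
$$m^{-1}\sum_je^{il\omega_j(\tau)}+\eta I_{\{l=0\}}.$$
Its Toeplitz matrices are real and positive definite. The Yule–Walker equations therefore give a stable autoregression $c(\tau)$ of order $k$, smooth in $\tau$, with these covariances at lags $0,\dots,k$. Let $v(\tau)$ be its innovation variance.

For these covariances, the mean square of $y_n+x'\varphi_n$ is

$$(x-o)'\Gamma(x-o)+\eta(1+|x|^2), \tag{5.2}$$

where $\Gamma(\tau)$ is the $k\times k$ covariance matrix of the sinusoidal part. The kernel of $\Gamma$ is spanned by $\nu$. By compactness, its other eigenvalues are bounded away from zero. The minimum of (5.2) is $v$, so $\eta\le v\le K\eta$.

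Take $\theta=(c(\tau),0)$. Then $y$ is independent of $u$, and the output block of $R(\theta)$ is $(\sigma^2/v)(\Gamma+\eta I)$. So $R(\theta)$ has condition number at most $K/\eta$.

Traverse the curve at the rate $d\tau/dt=h\sigma^2/v(\tau)$, where $h=h_0\sqrt\eta$ and $h_0\le1$. With $\tau/h$ as the new time variable, the first $k$ components of (1.2) obey

$$\dot x=-\Gamma(x-o)-\eta x,\qquad |\dot p|\lesssim h. \tag{5.3}$$

*Part 2.* By (5.3), $d|x|^2/dt\le K-2\eta|x|^2$. So eventually $|x|\lesssim\eta^{-1/2}$. Write $x=o+\rho\nu+x^\perp$, with $x^\perp$ orthogonal to $\nu$. Then

$$\frac{d|x^\perp|^2}{dt}\le-|x^\perp|^2/K+K|x^\perp|(\eta+h)(1+|x|).$$

Hence eventually $|x^\perp|\lesssim h_0+\sqrt\eta$. Since $\Gamma\nu=0$ and $\nu'\dot\nu=0$,

$$\dot\rho=-\eta\,\nu'x-\nu'\dot o+\dot\nu'x^\perp=-\eta\rho-\nu'\dot o+O(h_0^2\sqrt\eta+\eta).$$

The term $-\nu'\dot o$ equals $Ah$ plus the derivative of a periodic function bounded by $K$. Variation of constants gives, for large $t$,
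$$\rho=\big(Ah_0+O(h_0^2)\big)\eta^{-1/2}+O(1).$$
Fix $h_0$ small, and take $\eta=K/\kappa$. Q.E.D.

The paths just constructed satisfy the path conditions in (A4). Together with (2.1), Theorems 1 and 2 give the following statement about the stochastic algorithm.

**Corollary.** *Fix $X_0$ and inputs satisfying* (A1), (A2) *and* (A4). *The supremum of*
$$\lim_{a\to0}E|X_{[t/a]}-\theta(t)|^2,$$
*over all $t$ and all paths allowed by* (A3)–(A4), *is finite if and only if $k\le4$.*

## 6. Rates of Drift at a Fixed Gain

**6.1. Formulation of the problem.** We now omit the input and all statistical assumptions. The algorithm is

$$x_{n+1}=x_n-ae_n\varphi_n,\qquad e_n=y_n+x_n'\varphi_n. \tag{6.1}$$

We assume only the following.

**(B1)** $0<a<2/k$, and $|y_n|\le1$ for all $n\ge-k$.

Constants may now depend on $a$ and $k$.

**Theorem 3.** *Assume* (B1).

(i) *For $n\ge1$, $|x_n|\le K(|x_0|+n^\gamma)$, where $\gamma=1/4$ for $k\le3$, $\gamma=1/3$ for $k=4$, and $\gamma=1/2$ for $k\ge5$.*

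(ii) *For each $k\ge3$ there is a data sequence such that $\liminf|x_n|/n^\gamma>0$ for every $x_0$. Here $\gamma=1/4$ for $k=3,4$, and $\gamma=1/2$ for $k\ge5$.*

Assertion (i) for $k\ge5$ follows from the usual energy inequality

$$|x_{n+1}|^2-|x_n|^2\le2ae_ny_n-a(2-ak)e_n^2\le K. \tag{6.2}$$

Subsection 6.2 proves (ii), and Subsections 6.3–6.5 prove the rest of (i).

**6.2. The lower bounds.** We use the notation (5.1).

**Lemma 3.** *Let $D_t=\prod_1^m(1-\lambda_i(t)z)$ be a smooth curve in a fixed compact set of real polynomials with distinct nonzero $\lambda_i$. Let $y_n=\sum_i\zeta_{i,n}$ satisfy* (B1), *where $\zeta_{i,n}=\lambda_i(n)\zeta_{i,n-1}$. Suppose that conjugate roots have conjugate $\zeta$'s, and that the $|\zeta_{i,n}|$ lie in a fixed compact subset of $(0,\infty)$. Suppose also that, for large $t$,*
$$|\dot p|\le h_0t^{-1/2},\qquad -\int^t\alpha\sim At^\gamma,$$
*where $A>0$ and $\gamma\in\{1/4,1/2\}$. If $h_0$ is small enough, in terms of $a$, $k$ and the two compact sets only, then $\liminf|x_n|/n^\gamma\ge A/2$.*

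*Proof.* Put $h_n=h_0n^{-1/2}$ and $M_n=1+\max_{j\le n}|x_j|$. For bounded $j$ we have $y_{n+j}=\sum_i\zeta_{i,n}\lambda_i(n)^j+O(h_n)$. Consequently

$$y_n+o_n'\varphi_n=O(h_n),\qquad \nu_n'\varphi_n=O(h_n). \tag{6.3}$$

By the Vandermonde determinant, $\varphi_n,\dots,\varphi_{n+m-1}$ are within $O(h_n)$ of a uniformly nondegenerate basis of the orthogonal complement of $\nu_n$. Moreover
$$|(I-a\varphi_j\varphi_j')\xi|^2\le|\xi|^2-a(2-ak)(\varphi_j'\xi)^2.$$
So, for large $n$, the product of these $m$ matrices shrinks vectors orthogonal to $\nu_n$ by a fixed factor less than one.

Write $x_n=o_n+\rho_n\nu_n+x_n^\perp$. By (6.3),
$$x_{n+1}^\perp=(I-a\varphi_n\varphi_n')x_n^\perp+O(h_nM_n).$$
Hence $|x_n^\perp|+|e_n|\lesssim h_nM_n$ for large $n$. Next,

$$\rho_{n+1}-\rho_n=-ae_n\nu_n'\varphi_n-\nu_n'(o_{n+1}-o_n)+(\nu_{n+1}-\nu_n)'(\rho_{n+1}\nu_{n+1}+x_{n+1}^\perp).$$

The first and last terms are $O(h_n^2M_n)$. The middle term is $-\int_n^{n+1}\alpha+O(h_n^2)$. Therefore

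$$\rho_n=A_nn^\gamma+O\Big(h_0^2\sum_{j\le n}M_j/j\Big),\qquad A_n\to A. \tag{6.4}$$

Also $M_n\le2\max_{j\le n}|\rho_j|+\text{const}$, and $\sum_{j\le n}j^{\gamma-1}\le4n^\gamma$. For small $h_0$, (6.4) shows first that $M_n/n^\gamma$ is bounded, and then that its upper limit is at most $4A$. Substituting this in (6.4) completes the proof. Q.E.D.

For $k\ge5$, use the curve of Lemma 2 with $\tau=h_1\sqrt t$ and $h_1$ small. Take $\zeta_{i,n}=m^{-1}\prod_{j=1}^n\lambda_i(j)$. Lemma 3 applies with $\gamma=1/2$.

For $k=3$ take $D=1+\sigma_1z+\sigma_2z^2$, and for $k=4$ multiply this by $1-z$. The respective forms $|p|\alpha$ are
$$d\sigma_1+\sigma_1d\sigma_2\qquad\text{and}\qquad(2-\sigma_1)d\sigma_1+(2\sigma_1-1-\sigma_2)d\sigma_2.$$
At $(\sigma_1,\sigma_2)=(0,1)$, the coefficient of $d\sigma_1\wedge d\sigma_2$ in $d\alpha$ is $3/\sqrt8$ for $k=3$ and $1$ for $k=4$.

Use the local complex coordinate $\xi$ given by $\lambda_1=\bar\lambda_2=ie^\xi$. By Poincaré's lemma, $\alpha=d\Psi+g(\xi)\operatorname{Im}(\bar\xi\,d\xi)$ near zero, with $\Psi,g$ smooth and $g(0)\ne0$. Put

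$$\vartheta(t)=\pm h_1t^{3/4},\qquad \xi(t)=e^{i\vartheta(t)}-e^{i\vartheta(t-1)},\qquad \zeta_{1,n}=\bar\zeta_{2,n}=\tfrac18\,i^n\exp(e^{i\vartheta(n)}).$$

For $k=4$ add $\zeta_{3,n}=1/8$. For large $t$ we have $|\dot\xi|\lesssim h_1^2t^{-1/2}$ and $\operatorname{Im}(\bar\xi\dot\xi)\sim\dot\vartheta^3$. The integral of $\dot\vartheta^3$ is a nonzero multiple of $t^{1/4}$. With the appropriate sign and small $h_1$, Lemma 3 applies with $\gamma=1/4$. This proves (ii).

**6.3. Preparatory estimates for the upper bounds.** Suppose $|x_n|\ge2R$, where $R>|x_0|$ is large. By (6.2), there is an interval $J_0=[n_0,n_1)\subset[0,n)$ on which $R\le|x_j|<2R$, with
$$|x_{n_0}|^2\le2R^2,\qquad 2R\le|x_{n_1}|\le3R.$$
Let $N$ be its length. We must show that $N\gtrsim R^4$ for $k\le3$, and that $N\gtrsim R^3$ for $k=4$.

Set $\varepsilon=1/R$ and $v_j=\varepsilon x_j$ for $n_0\le j\le n_1$. Keep $v_j$ constant before and after this range. Replace $y_j$ by zero outside $[n_0-k,n_1)$. Define

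$$f_j=\varepsilon y_j+v_j'\varphi_j,\qquad T=\sum_{J_0}f_j^2,\qquad \eta_j=\sup_{J\ge0}\frac1{2J+1}\sum_{|l|\le J}|f_{j+l}|.$$

The $f_j$ are bounded, and at most $2k$ of them are nonzero outside $J_0$. The Hardy–Littlewood maximal inequality in $\ell^2$ gives $\sum\eta_j^2\lesssim1+T$. Since $|v_{j+1}-v_j|\lesssim|f_j|$, we also have

$$|\varepsilon y_{j+l}+v_j'\varphi_{j+l}|\lesssim(1+|l|)\,\eta_j\qquad\text{for all }l. \tag{6.5}$$

Let $\lambda=M\varepsilon$, where $M$ is a large constant and $R$ is large in terms of $M$. The constants in the estimates below do not depend on $M$.

**Lemma 4.** *Let $W$ be defined on $3/4\le|v|\le4$, with its values and Lipschitz constant bounded by $K$. Suppose that, for $j\in J_0$ and almost every $v$ within $\lambda$ of $v_j$,*

$$|y_j-\nabla W(v)'\varphi_j|\lesssim A+\eta_j/\lambda. \tag{6.6}$$

*If $M$ is large enough, then $N\gtrsim(\varepsilon A)^{-2}$.*

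*Proof.* Extend $W$ to a Lipschitz function on the ball, and mollify it at scale $\lambda$. The result $W_\lambda$ has Hessian $O(1/\lambda)$ and satisfies (6.6) at $v=v_j$. On $J_0$ we have $v_{j+1}-v_j=-af_j\varphi_j$. So Taylor's formula gives
$$\sum_{J_0}f_j\nabla W_\lambda(v_j)'\varphi_j\lesssim1+T/\lambda.$$
Sum (6.2) over $J_0$, and use (6.6) and Schwarz's inequality:

$$2+a(2-ak)T\le2a\varepsilon\sum_{J_0}f_jy_j\lesssim\varepsilon+(1+T)/M+\varepsilon A\sqrt{NT}.$$

For large $M$, this gives $1+T\lesssim\varepsilon A\sqrt{NT}$. Q.E.D.

The filter in (6.6) has symbol $Z-\widehat{\nabla W}$. The next lemma reduces (6.6) to an inequality between symbols. Write $\partial=d/d\omega$ and $\delta=\sqrt\lambda$, and put

$$\Xi=\delta+\frac{|\hat v|^2}{\delta^2(\delta+|\partial\hat v|)}.$$

**Lemma 5.** *Let $|v-v_j|\le\lambda$. Let $H$ be the symbol of a filter on $y_j,\dots,y_{j-k-1}$ with bounded coefficients, and let $Hy$ denote its output.*

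(a) *If $|H|\lesssim\lambda+|\hat v|$ for all $\omega$, then $|Hy|\lesssim\lambda+\eta_j/\lambda$.*

(b) *If $|H|\lesssim\Xi$ for all $\omega$, then $|Hy|\lesssim\delta+\eta_j/\lambda$.*

*Proof.* Let $\Pi=\varepsilon Z+\hat v_j$. Both $\hat v-\Pi$ and its derivative are $O(\lambda)$. So the hypotheses hold with $\Pi$ in place of $\hat v$.

We use a known fact (cf. [12]). If $F$ is a bounded rational function of $e^{i\omega}$ of bounded degree, its Fourier coefficients satisfy $\sum|F_l|\lesssim\|F\|_\infty$. Indeed, the Hankel matrices $(F_{\pm(i+l+1)})_{i,l\ge0}$ have bounded rank, by Kronecker's theorem, and norm at most $\|F\|_\infty$. Their trace norms dominate the absolute sums along the main diagonal and the next one.

Write $H=F\Pi+(H-F\Pi)$, and apply this fact to $F$, $\partial F$ and $(H-F\Pi)/Z$. By (6.5),

$$|Hy|\lesssim\|H-F\Pi\|_\infty+\eta_j\,(\|F\|_\infty+\|\partial F\|_\infty).$$

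For (a), take $F=H\bar\Pi/(|\Pi|^2+\lambda^2)$. Then $|H-F\Pi|\lesssim\lambda$ and $|F|+|\partial F|\lesssim1/\lambda$.

For (b), put
$$\Gamma=\delta^3(\delta^2+|\partial\Pi|^2)^{1/2},\qquad U=|\Pi|^2+\Gamma,\qquad G=\frac{\bar\Pi|\Pi|^2}{|\Pi|^4+\Gamma^2},\qquad F=HG.$$
The hypothesis says that $|H|\lesssim\delta U/\Gamma$. Hence $|H-F\Pi|\lesssim\delta$. Since $U\ge\delta^4$ and $|\partial\Gamma|\lesssim\delta^3$,
$$|G|\lesssim\delta^{-2},\qquad|\partial G|\lesssim\frac{|\partial\Pi|}U+\frac{\delta^3}{U^{3/2}}\lesssim\frac\Gamma{\delta^3U}.$$
Thus $|F|+|\partial F|\lesssim\delta^{-2}=1/\lambda$. Q.E.D.

For $k=3$, one further estimate is needed near a double root.

**Lemma 6.** *Suppose that $|y_l|\le1$ and $A_ly_{l+1}+B_ly_l+C_ly_{l-1}=r_l$, where*
$$(A_0,B_0,C_0)=(1-\tau,-c,1+\tau),\qquad|c|\le2-10|\tau|.$$
*Put $\Delta_l=|A_{l+1}-A_l|+|B_{l+1}-B_l|+|C_{l+1}-C_l|+|r_l|$. If $\eta>0$ and $\sum_{|l|\le J}\Delta_l\le\eta J$ for $1\le J\le\eta^{-1/2}$, then*
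$$|\tau|\,(|y_{-1}|+|y_0|+|y_1|)\lesssim\sqrt\eta.$$

*Proof.* Let $Y$ be the sum in parentheses, and suppose that $|\tau|Y\ge M_1\sqrt\eta$. By reversing time and alternating signs, we may assume $\tau>0$ and $c\ge0$. Put
$$d=2-c,\qquad \Lambda=\Lambda_0(1+\log(3/Y)),\qquad J=\lceil\Lambda/\tau\rceil,$$
with $\Lambda_0\ge4$. Note that $\Lambda Y\le3\Lambda_0$. So, for any given $\vartheta>0$, a large enough $M_1$ ensures that $3J\le\eta^{-1/2}$ and

$$\sum_{|l|\le3J}\Delta_l\le\vartheta\tau Y. \tag{6.7}$$

Let $\vartheta$ be a small absolute constant. For $0\le l\le2J$, the form $A_l\xi^2+B_l\xi\zeta+C_l\zeta^2$ is then at least $d(\xi^2+\zeta^2)/4$. Let $N_l^2$ be its value at $(y_l,y_{l-1})$. One unforced step with frozen coefficients multiplies this value by exactly $C_l/A_l\ge1+\tau$. Hence
$$N_{l+1}\ge(1-K\Delta_l/d)\sqrt{1+\tau}\,N_l-K\Delta_l.$$
The recursion at $l=0$ gives $N_0\gtrsim\sqrt d\,Y$. Since $\tau\le d/10$, (6.7) yields $N_J\gtrsim e^{\Lambda/4}\sqrt d\,Y$.

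On the other hand, $|y_{l+1}-2y_l+y_{l-1}|\lesssim d+\Delta_l$ in this range. During the $\lceil d^{-1/2}\rceil\le J$ steps after time $J$, the first differences therefore vary by $O(\sqrt d)$. Their sum has modulus at most two. It follows that $|y_J-y_{J-1}|\lesssim\sqrt d$, and
$$N_J^2=(y_J-y_{J-1})^2+O(d)\lesssim d.$$
Thus $e^{\Lambda_0/4}\le e^{\Lambda/4}Y\lesssim1$, which is false for large $\Lambda_0$. Q.E.D.

In the constructions which follow, $v=s+q$ is split as in Section 3. Three observations will be used.

*Patching.* Two choices of $W$ may be joined by a smooth cutoff in $|s|^2$ or $|q|^2$. The additional gradient is a bounded multiple of $s$ or $q$, so its symbol is $O(|\hat v|)$.

*The symmetric part.* Put $W_+^\varepsilon(s)=\varepsilon W_+(s/\varepsilon)$. By Lemma 1,

$$|m_+(z_+-\nabla W_+^\varepsilon)(w)|\lesssim\varepsilon+|\hat v|\qquad\text{when }|s|\gtrsim1. \tag{6.8}$$

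*Truncated roots.* For nonzero polynomials $p$ of degree at most one, choose $g(p)\in[-2,2]$ to be a Lipschitz function of the line through $p$. When $p$ has a root in $[-3,3]$, require $g(p)$ to be the point of $[-2,2]$ nearest to that root. Then

$$|p|\,|w-g(p)|\lesssim|p(w)|,\qquad|w|\le2. \tag{6.9}$$

**6.4. The upper bound for $k\le3$.** By Lemma 4, it suffices to obtain (6.6) with $A=\lambda$. Superscripts denote the coordinates of $v$.

For $k=1$ take $W=0$. For $k=2$ patch $-v^1$, used where $|s|\gtrsim1$, with $v^1$, used where $|q|\gtrsim1$. Lemma 5(a) applies in both cases.

Let $k=3$. Then $s(w)=(v^1+v^3)w+2v^2$, and $q=v^1-v^3$ is a scalar. Where $|q|\gtrsim1$, take $W=v^2$. The symbol $Z-\widehat{\nabla W}$ has modulus $2|\sin\omega|\lesssim|\hat v|$.

Where $|q|$ is small, take
$$W=W_+^\varepsilon(s)+cq/2.$$
Here $c$ is the point of $[-2+L|q|,\,2-L|q|]$ nearest to $g(s)$, and $L$ is a large constant. If $c$ is held fixed in the differentiation, the symbol consists of the term (6.8) and $i(w-c)\sin\omega$. The latter is $O(|\hat v|)$, by (6.9). The dependence of $c$ on $q$ contributes $O(|q\sin\omega|)=O(|\hat v|)$. Lemma 5(a) covers these terms.

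The dependence of $c$ on $s$ contributes a gradient of size $O(|q|)$. It can be nonzero in two cases. In the first, $s$ has no root in $(-3,3)$. Then $|\hat v|\gtrsim1$, and Lemma 5(a) applies again.

In the second case, $c$ is the root of $s$ and $|c|\le2-L|q|$. We claim that

$$|q|\,|\varphi_j|\lesssim\lambda+\sqrt{\eta_j}\lesssim\lambda+\eta_j/\lambda. \tag{6.10}$$

We may assume that $|q|$ exceeds a large multiple of $\lambda$. Here $|v_j^1|\gtrsim1$. For $i=j+l$, (6.5) gives
$$y_i=-(v_j^2y_{i-1}+v_j^3y_{i-2})/v_j^1+O\big(\varepsilon+(1+|l|)\eta_j\big).$$
Substitute this in $v_i'\varphi_i=f_i-\varepsilon y_i$. The result is a three term recursion. Its coefficients are $v_i$ plus a constant vector of size $O(\varepsilon)$, and its right side is
$$f_i+O\big(\varepsilon^2+\varepsilon(1+|l|)\eta_j\big).$$
After division by a constant, it satisfies Lemma 6 with $\eta=K(\eta_j+\varepsilon^2)$ and with $|\tau|$ of order $|q|$. The condition on the middle coefficient holds because $L$ is large. This proves (6.10), and hence $N\gtrsim R^4$.

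**6.5. The upper bound for $k=4$.** We construct a bounded Lipschitz $W$, with bounds independent of $\varepsilon$ and $M$, such that almost everywhere

$$|m_+z_+-\widehat{\nabla W}|\lesssim\Xi. \tag{6.11}$$

The substitution $v^i\to(-1)^iv^i$, $\omega\to\omega+\pi$ then supplies a function with the same property for $im_-z_-$. The sum of the two satisfies (6.6) with $A=\delta$, by Lemma 5(b). Lemma 4 gives $N\gtrsim R^3$, as required.

Where $|s|\ge1/4$, use $W_+^\varepsilon$. By patching, it remains to treat $|s|\le1/2$. There $|q|\ge1/2$.

*Part 1. Three inequalities.* Put $c=\max(g(q),-2+2\delta)$ and $d=2-c$. Note that $m_\pm^2=(2\pm w)/4$. By (6.9) and the definition of $\Xi$,

$$|m_-|\,|w-c|\lesssim\delta+|\hat v|,\qquad \delta+|\hat v|/\sqrt\delta\lesssim\delta+|\hat v|^2/\delta^2\lesssim\Xi. \tag{6.12}$$

We also have

$$|m_+|\,s(w)^2/|s|^2\lesssim\Xi\qquad\text{if }|s|\ge\delta. \tag{6.13}$$

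This is clear when $|m_+|\le\delta$. Otherwise it follows from
$$\delta+|\partial\hat v|\lesssim|s|+|m_+|\lesssim|s|\,|m_+|/\delta.$$

*Part 2. Definition of $W$.* Let $n_c$ be the unit polynomial which is a positive multiple of $w-c$. Define $\gamma_c^0$ by $z_+-\gamma_c^0=(w-c)(w-2)$. The polynomials of Lemma 1 satisfy $\gamma_c=\gamma_c^0+F(c)n_c$ with $F$ smooth. Since $c^*(2)=2$, we have $F(c)=O(d)$.

Let $\chi(s)$ be smooth and homogeneous of degree zero. Choose it equal to the sign of the leading coefficient whenever $s$ has a root in $[-3,3]$. Set

$$W=\langle\gamma_c^0,s\rangle+F(c)\Lambda,\qquad \Lambda=\chi(s)\big(\max\{|\langle n_c,s\rangle|,\,|\langle n_2,s\rangle|,\,\delta\}-\delta\big).$$

This function is uniformly bounded and uniformly Lipschitz.

*Part 3. The gradient in $q$.* The component of $s$ orthogonal to $n_c$ has size of order $|s(c)|$. If this is small compared with $|s|$, then $\chi(s)$ is the sign of $\langle n_c,s\rangle$. So in all cases
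$$\Lambda=\langle n_c,s\rangle+O(\delta+|s(c)|).$$
Both $\partial_c\Lambda$ and $\langle\partial_cn_c,s\rangle$ are $O(|s(c)|)$, since $\partial_cn_c$ is orthogonal to $n_c$. With (3.3), these facts give $\partial_cW=O(\delta+|s(c)|)$.

The symbol of $\nabla_qW$ is therefore $O(|m_-|(\delta+|s(c)|))$. By (6.12), this is $O(\delta+|\hat v|+|s(w)|)$. If $w\ge-2+\delta$, then $|s(w)|\lesssim|\hat v|/\sqrt\delta$, which suffices.

Suppose instead that $w<-2+\delta$ and $\nabla_qc\ne0$. Then $q$ has no root in $(-3,-2+2\delta)$. Hence $|\hat v|\gtrsim\delta$ and $\Xi\gtrsim1$, which again suffices.

*Part 4. The gradient in $s$.* The term $\gamma_c^0$ leaves the symbol $m_+(w-c)(w-2)$ in (6.11). This is $O(\Xi)$ by (6.12).

The term $F\nabla_s\Lambda$ vanishes unless $|s|\ge\delta$. The part containing $\nabla\chi$ has symbol $O(|m_+|)$. It occurs only when $s$ has no root in $(-3,3)$. In that case $|s(w)|\gtrsim|s|$, so (6.13) applies.

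For the remaining part, label $\{c,2\}=\{c_1,c_2\}$ so that $|\langle n_{c_1},s\rangle|\ge|\langle n_{c_2},s\rangle|$. Its symbol is
$$O(d\,|m_+|\,|w-c_1|).$$
The angle between the lines through $s$ and $n_{c_2}$ is at least half the angle between the lines through $n_c$ and $n_2$. Thus $|s(c_2)|\gtrsim d|s|$.

If $|w-c_2|$ is at most a small multiple of $d$, then $|s(w)|\gtrsim d|s|$ and $|w-c_1|\lesssim d$. So (6.13) applies. Otherwise the symbol is $O(|w-c|\,|w-2|)$, and (6.12) applies.

This proves (6.11) and completes the proof of Theorem 3. Q.E.D.

## 7. Remarks

(i) Theorem 1 depends on the relation between $R$ and $\theta$. For a general equation of the form (5.3), the calculation in Section 5 gives unbounded excursions already in the plane. Take $\nu$ to be a rotating unit vector, $o$ a unit vector perpendicular to it, and $\Gamma=I-\nu\nu'$.

(ii) In the Corollary, the limit $a\to0$ is taken first, and how small $a$ must be depends on the path. The drifting examples for $k=3,4$ in Theorem 3 have a fixed gain and no noise. They couple changes of frequency to the growth and decay of an amplitude, an effect which the stationary covariances in (1.2) do not record.

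(iii) For $k=4$ we have proved only that the worst case growth lies between $n^{1/4}$ and $n^{1/3}$. We do not claim that either exponent is sharp.
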